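\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\out}{\mathrm{out}}
\newcommand{\nxt}{\mathrm{next}}

\title{Undecidability of Joint Verification-Correction Planning for Systems with Two Replaceable Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A joint verification-correction strategy (JVCS) tests a system and reworks its parts until the confidence in a requirement is high enough for deployment. Existing planners make this problem finite by limiting corrections and discarding the evidence that a correction affects. We remove these two simplifications: a correction installs an independent fresh part, and confidence is the exact posterior. First, with two parts, one test and 16 binary variables, it is undecidable whether the confidence can be raised arbitrarily close to 1 or can never exceed 0.01. With a second test and unit costs, it is undecidable whether rework is worth doing at all. Next, for three parts and networks of bounded treewidth, estimating the optimal value within a quarter of the revenue is EXPSPACE-complete. Finally, undecidability persists if any fixed number of removed parts may be stored for reuse. It disappears once there is one storage place per part type, and we give a formula for the attainable confidence in that case.
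\end{abstract}

\section{Introduction}

Engineers gain confidence in a system through verification activities (VA), which produce evidence, and correction activities (CA), which change the system. Xu, Deng and Salado~\cite{xu} plan both together on a Bayesian network (BN). Revenue is earned if the confidence in a target parameter reaches a threshold, and activities have costs. Exact dynamic programming does not scale, so they search for a near-optimal joint verification-correction strategy (JVCS) with a bandit-based tree search. They leave the effect of the planning horizon as an open direction.

Their state space is finite because a CA is not repeated and because it deletes the results that depend on the corrected parameter. Neither restriction is physical. A part can be replaced many times, and a test of a removed part still says something about the parts that remain. It is therefore natural to ask whether a planner with a guarantee can exist for the underlying problem. We show that it cannot, even for the simplest kind of rework, and we identify a resource that changes the answer for feasibility. There are three contributions.

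First, feasibility is undecidable. For two independent, identically distributed parts and one pass/fail test, no algorithm can tell whether any JVCS reaches the threshold, even with an arbitrarily large gap (Theorem~\ref{t:main}). The network has half as many nodes as the satellite example in~\cite{xu}. So the horizon needed to reach the threshold has no computable bound. With unit costs, it is undecidable whether any JVCS beats verification alone (Theorem~\ref{t:cost}).

Second, approximation is intractable for large systems, without any complexity assumption. Positive costs make the optimal value approximable in principle, but a crude estimate is already EXPSPACE-complete on networks where static inference takes polynomial time (Theorem~\ref{t:exp}).

Third, we determine the effect of keeping removed parts. No shelf of fixed size restores decidability (Theorem~\ref{t:shelf}). A shelf that grows with the model does, and the attainable confidence is then determined by the symmetries of the tests (Theorem~\ref{t:formula}).

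Section~2 reviews earlier work, and Section~3 defines the model. Section~4 gives the results and constructions. Section~5 concludes, and the proofs are in the Appendix.

\section{Literature Review}

\subsection{Planning of Tests and Repairs}

Optimal repair sequences can be computed efficiently under restrictive assumptions~\cite{srinivas,breese}, while more general troubleshooting is NP-hard~\cite{vomlel}. Krause and Guestrin~\cite{krause} showed that selecting observations is $\mathrm{NP}^{\mathrm{PP}}$-hard on polytrees. Breese and Heckerman~\cite{breese} observed that a static BN cannot combine evidence from before and after a repair. They introduced persistence networks, in which untouched components keep their states, and our model follows this principle. However, the planning problems in these works are finite, so they do not raise the question of decidability.

\subsection{Partially Observable Processes}

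Emptiness of probabilistic automata is undecidable~\cite{paz}, also with a gap~\cite{cl} and in fixed dimension~\cite{blondel}. This makes general partially observable Markov decision processes (POMDPs) undecidable~\cite{madani}, and has prompted a search for tractable natural subclasses~\cite{belly,fijalkow}. Succinct POMDPs with exponential horizons are EXPSPACE-complete~\cite{mundhenk}. The closest result to Theorem~\ref{t:main} is that of Chistikov, Kiefer, Murawski and Purser~\cite{bigo}: it is undecidable whether the ratio of two weighted automata is bounded. We borrow their device of repeating a word to amplify a ratio, and the classical matrix encoding of Post's correspondence problem~\cite{paz,blondel}.

These reductions choose the transition matrices freely. Test and rework allows no such freedom, because a test changes nothing and a new part is independent of everything before it. Moreover, every sequence of replacements can also be run backwards, and the planner may try any activity at any time. The new step in this paper is to force a directed computation out of such operations.

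\subsection{Indistinguishable Structures}

Cai, F\"urer and Immerman~\cite{cfi} used parity gadgets to hide information from an observer who holds few vertices of a graph at once. We use this idea, in the cops-and-robber form of~\cite{dawar}, for bounded shelves. Lov\'asz~\cite{lovasz} showed that homomorphism counts identify tuples in a twin-free weighted graph up to automorphism. Theorem~\ref{t:formula} is a Bayesian counterpart of that result, and we prove it directly.

\section{Verification Planning Framework}

\subsection{Systems with Replaceable Parts}

A system is a BN with binary nodes and rational conditional probability tables. Its nodes are hidden parameters, one of which is the target $\theta$, and observable VAs. The value 1 means Pass. There are $m$ disjoint sets of parameters, called \emph{parts}, each closed under taking parents. The parts are therefore independent. The physical item installed as part $i$ is a \emph{unit}. Its \emph{type} $x_i\in V_i$ is the joint value of the parameters of that part, and has prior $\pi_i(x_i)>0$.

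The CA $\varphi_i$ discards the unit in part $i$ and installs a fresh one drawn from $\pi_i$. The other units stay. Each CA begins a new \emph{assembly}, in which the nodes outside the parts are drawn again from their tables. A VA reveals its node in the current assembly, so repeating it within one assembly gives nothing new.

With a \emph{shelf} of size $s$, a CA may store the removed unit, and may install a stored unit of the same part instead of a fresh one. Stored units may be discarded, and at most $s$ are stored after each CA. Unless stated otherwise, $s=0$.

\subsection{Verification Planning Problems}

A history $h$ is a finite sequence of activities and results with positive probability. Its confidence is $c(h)=\Pr(\theta=1\mid h)$, where $\theta$ refers to the current assembly. A JVCS $\Psi$ is a finite decision tree, which may stop at any point. Following~\cite{xu}, its value for revenue $B$ and threshold $H$ is
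\[
U(\Psi)=\mathbb E\big[\,B\,c(h)\,\mathbf 1\{c(h)\ge H\}-\mathrm{cost}(h)\,\big],
\]
where $h$ is the terminal history. Under \emph{unit costs}, $\mathrm{cost}(h)$ is the number of activities. We study the optimal value and the \emph{confidence ceiling},
\[
U^*=\sup_\Psi U(\Psi),\qquad \kappa_s=\sup_h c(h),
\]
where the subscript is the shelf size. If one history reaches $H$, then replacing all parts and retrying reaches $H$ with probability as close to 1 as desired. So deployment is feasible if $\kappa_s>H$ and impossible if $\kappa_s<H$.

Two elementary facts are used throughout. The posterior given $h$ is the same as if the activities of $h$ had been fixed in advance. Also, if more information is revealed, $c(h)$ is an average of the refined confidences. Thus extra information may be revealed when proving an upper bound.

\section{Limits of Joint Verification-Correction Planning}

\subsection{Undecidability of Feasibility}\label{s:main}

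\begin{theorem}\label{t:main}
Fix a rational $\varepsilon\in(0,1/2)$. For systems with two identically distributed parts, one VA and 16 nodes, no algorithm distinguishes $\kappa_0\le\varepsilon$ from $\kappa_0=1$.
\end{theorem}

Hence, for every fixed $H\in(0,1)$, the length of a shortest history reaching $H$ has no computable bound in the input size. Otherwise exhaustive search would decide the problem.

The reduction is from Post's correspondence problem (PCP). Given seven pairs of words over $\{1,2\}$, it asks for a nonempty index sequence $w$ whose two concatenations agree. This problem is undecidable~\cite{ms}. Read the concatenations in base 3 as numbers $\alpha(w)$ and $\beta(w)$, and put
\[
z(w)=(1,\alpha,\beta,\alpha^2,\alpha\beta,\beta^2),\qquad
G(w)=2+2\alpha\beta,\qquad \bar G(w)=1+\alpha^2+\beta^2 .
\]
Appending index $i$ applies affine maps with nonnegative integer coefficients to $\alpha$ and $\beta$. So $z(wi)=z(w)M_i$ for a nonnegative integer matrix $M_i$. Both $G$ and $\bar G$ are positive, and are linear in $z$ with nonnegative coefficients. We have $G(w)>\bar G(w)$ exactly when the concatenations agree.

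\paragraph{Types.}
Both parts have the same type set $V$, which is divided into \emph{classes}:
\begin{itemize}
\item $\mathsf O$ contains one padding type $o$;
\item $\mathsf S$ contains one \emph{working} type;
\item $\mathsf E$ contains two working types $g,b$ and one \emph{decoy};
\item each of $\mathsf F,\mathsf L_1,\dots,\mathsf L_7,\mathsf R$ contains twelve working types and one decoy.
\end{itemize}
Let $\Lambda=\lceil 288/\varepsilon\rceil$. The prior $\pi$ gives mass $0.99$ to $o$, a common mass $\pi_0$ to each working type, and mass $\Lambda\pi_0$ to each decoy. The target is $\theta=\mathbf 1\{x_1=g\}$. There are 122 types, so each part needs seven binary parameters. With $\theta$ and the VA, this gives 16 nodes.

\paragraph{Legal arcs.}
The following arcs between classes are \emph{legal}. Each carries a nonnegative linear map between vectors indexed by working types. Here $z,z'\in\mathbb R^6$ and $z_0=(1,0,0,0,0,0)$.
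\begin{center}
\begin{tabular}{|l|l|}
\hline
Arc & Map\\ \hline
$\mathsf S\to\mathsf E$ & $1\mapsto(1,\Lambda)$, in the order $(g,b)$\\
$\mathsf E\to\mathsf F$ & $(p,q)\mapsto(pz_0,qz_0)$\\
$\mathsf F\to\mathsf L_i$ & $(z,z')\mapsto(zM_i,z'M_i)$\\
$\mathsf L_i\to\mathsf R$ and $\mathsf R\to\mathsf F$ & identity\\
$\mathsf R\to\mathsf E$ & $(z,z')\mapsto(2z_1+2z_5,\ z'_1+z'_4+z'_6)$\\ \hline
\end{tabular}
\end{center}
The reverse of a legal arc is never legal. Scale each matrix by a positive rational so that its entries are at most $1/2$.

\paragraph{The test.}
The VA $\mu$ passes with probability $K(x_1,x_2)$, where $K$ is symmetric. For a legal arc $C\to C'$ and a working type $v\in C$, let $K(v,v')$ be the matrix entry if $v'\in C'$ is working, and 0 if $v'$ is the decoy of $C'$. Every entry outside the row and column of $o$ that is not fixed by this rule and symmetry is $1/2$.

The \emph{degree} of $v$ is $d(v)=\sum_{v'}K(v,v')\pi(v')$. Choose distinct rationals $d_C\in[0.40,0.45]$ for the classes other than $\mathsf O$. For $v\in C$, set $K(v,o)$ so that $d(v)=d_C$. The other terms of the sum total at most $0.005$, so $K(v,o)\in[1/3,1/2]$. Finally let $K(o,o)=1/2$, which gives $d(o)\in[0.495,0.5]$. Two types now have the same degree exactly when they are in the same class.

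The planner can learn the class of a unit by testing it against many fresh partners. Doing so discards its previous partner. A history is thus essentially a walk through classes, along which the posterior is multiplied by blocks of $K$. A legal walk evaluates $G/\bar G$. Any other step moves almost all belief to a decoy, where it stays until the walk restarts.

\subsection{Undecidability of the Value of Rework}

Theorem~\ref{t:main} ignores costs. The next result shows that costs do not restore decidability.

\begin{theorem}\label{t:cost}
For systems with two parts, two VAs, 18 nodes, unit costs, $B=6$ and $H=0.9$, it is undecidable whether $U^*>1$. This holds even for systems in which the best strategy without CAs has value exactly $1$.
\end{theorem}

Take the system of Section~\ref{s:main} with $\varepsilon=0.1$. Add a fair bit $\omega$ outside the parts, so that it is drawn again at each assembly. Add a second VA $\mu'=\mu\oplus\omega$, and change the target to $\theta=\mathbf 1\{x_1=g\}\vee\omega$. The chance of finding $\omega=1$ then pays exactly for each round of rework and testing.

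\subsection{Approximation for Large Systems}\label{s:exp}

\begin{theorem}\label{t:exp}
Fix a rational $\varepsilon\in(0,1/3)$. Let costs be unit, $H=0.9$, and $B$ be given in binary. Distinguishing $U^*\le\varepsilon B$ from $U^*\ge(1-\varepsilon)B$ is EXPSPACE-complete. Hardness holds with three parts, 21 VAs and bounded treewidth.
\end{theorem}

By the space hierarchy theorem, no polynomial-time or polynomial-space algorithm estimates $U^*$ within $B/4$.

We use the following known result~\cite{condon,shamir}. Every language in PSPACE has an interactive proof with error at most $1/3$ whose verifier has private coins and runs in logarithmic space and polynomial time. By padding, every language in EXPSPACE has such a verifier with polynomial space and exponential time. Make the verifier communicate on a fixed schedule, repeat the protocol sequentially, and take the majority. This gives the following normal form, where $\sigma$ is polynomial in the input length and may be taken large.

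The verifier is a one-tape machine whose configurations have $\ell=O(\sigma)$ bits. Its initial configuration $c_0$ never recurs. In configuration $c$, the prover sees a bit $\out(c)$ of the control state and supplies a bit $a$. The machine moves to $\nxt(c,a,r)$, where $r$ is a private fair coin. It halts within $T=2^\sigma$ steps and then stays fixed, with $\out=1$ exactly if it accepts. Both error probabilities are at most $2^{-\sigma^2}$.

The system has three parts $X_0,X_1,Y$, and we write $X_t$ for $X_{t\bmod 2}$. A unit is a \emph{star} with probability $1/2$, \emph{junk} with probability $(1-\delta)/2$, and \emph{coded} otherwise. The number $\delta\le1/2$ is chosen in the proof. A coded unit carries a uniform tuple $(t,a,r,c)\in\mathbb Z_4\times\{0,1\}^{2+\ell}$, and $t$ is its \emph{tag}. Each coded type has probability $\eta=\delta2^{-\ell-5}$. The \emph{successors} of a type with tag $t$ and configuration $c$ are the four types $(t+1,a,r,\nxt(c,a,r))$. For $t\in\mathbb Z_4$ and $a\in\{0,1\}$, the VAs pass under these conditions:
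\begin{itemize}
\item $\mathrm{start}$: $X_0$ has the \emph{initial} type $(0,0,0,c_0)$, and $X_1$ and $Y$ are stars;
\item $\mathrm{copy}_t$: $X_t$ and $Y$ have the same coded type, with tag $t$;
\item $\mathrm{step}_{t,a}$: $\mathrm{copy}_t$ holds, and $X_{t+1}$ is a successor of $X_t$ with prover bit $a$;
\item $\mathrm{read}_{t,a}$: $\mathrm{step}_{t,a}$ holds, and the configuration of $X_t$ has $\out=1$.
\end{itemize}
The target is that $X_0$ is coded with an accepting configuration. A type consists of $\ell+6$ independent bits, two of which select star, junk or coded. Each condition is checked by scanning the three types in parallel with constant memory. Writing the memory states as deterministic parameters gives a BN of bounded treewidth.

The part $Y$ makes progress irreversible. A configuration can be read only after every unit carrying its predecessor has been discarded. So the planner cannot redraw a coin after seeing its effect.

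\subsection{Storage of Removed Parts}\label{s:shelf}

The construction of Section~\ref{s:main} relies on removed units being lost. One might hope that a few stored reference units would defeat every such construction.

\begin{theorem}\label{t:shelf}
Fix any $s\ge0$ and a rational $\varepsilon\in(0,1/2)$. For systems with two parts and noise-free VAs, no algorithm distinguishes $\kappa_s\le\varepsilon$ from $\kappa_s=1$.
\end{theorem}

A shelf that grows with the model behaves differently. Let $Q(\mathbf a\mid x)$ be the law of the vector $\mathbf a$ of all VA results, given the installed types $x=(x_1,\dots,x_m)$. Two types of one part are \emph{twins} if exchanging them never changes $Q$. Merge twins and add their priors. A \emph{symmetry} is a tuple of permutations of the merged type sets that preserves $Q$ and every $\pi_i$.

\begin{theorem}\label{t:formula}
For every system and every $s\ge\sum_i|V_i|$,
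\[
\kappa_s=\max_{\mathcal O,\mathbf a}\ \Pr(\theta=1\mid x\in\mathcal O,\ \mathbf a),
\]
where $\mathcal O$ ranges over the orbits of the symmetry group on tuples of merged types. The probabilities are those of the static BN, and the maximum is over conditions of positive probability. In particular, $\kappa_s$ is rational and computable.
\end{theorem}

\subsection{Discussion}

These results show what a finite planning model gives up. In the systems of Section~\ref{s:main}, a planner that discards the affected result at each replacement never reports more than $\pi(g)/0.4\le0.025$. The exact confidence may nevertheless approach 1. No other finite summary of the evidence can repair this in general. If an algorithm could always build a finite state graph that tracks $c(h)$ within $0.49$, searching that graph would contradict Theorem~\ref{t:main}.

Theorem~\ref{t:formula} gives a design principle. With enough reference units, the ceiling is set only by the symmetries of the tests and by the uncertainty within one assembly. The formula is also a computable upper bound for every smaller shelf, so it can certify that a threshold is unreachable.

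\section{Conclusion}

With repeatable replacement and exact Bayesian updating, feasibility of a JVCS is undecidable for two parts and one test. Exact optimization is undecidable under unit costs, and additive approximation is EXPSPACE-complete. Feasibility remains undecidable for every fixed shelf, while a shelf with one place per type yields a formula for the ceiling.

The results have three limitations. First, they concern the model of Section~3; the finite model of~\cite{xu} is of course decidable. Second, they are worst-case results, and the constructions use zero and very small probabilities. Third, Theorem~\ref{t:formula} determines the attainable confidence but not the cost of attaining it.

Two directions remain open. One is whether feasibility is decidable when each part is a single binary parameter. The other is whether monotone networks, such as noisy-AND and noisy-OR models, admit efficient near-optimal planning with repeated rework.

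\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{t:main}}

Write $K^1=K$, $K^0=1-K$, $d^1=d$ and $d^0=1-d$. For a nonnegative vector $f$ on $V$, let $|f|$ be its total mass, let $\Pi_Cf$ be its restriction to the class $C$, and put
\[
(D^af)(v)=d^a(v)f(v),\qquad (T^af)(v')=\pi(v')\sum_vf(v)K^a(v,v').
\]
A \emph{route} is a sequence $C_0,a_1,C_1,\dots,a_n,C_n$ of classes and results. Its vectors are $f_0=\Pi_{C_0}\pi$ and $f_t=\Pi_{C_t}T^{a_t}f_{t-1}$. Step $t$ is \emph{legal} if $a_t=1$ and $C_{t-1}\to C_t$ is a legal arc.

\begin{lemma}\label{l:routes}
The ceiling $\kappa_0$ is the supremum of $f_n(g)/|f_n|$ over routes with $f_n\ne0$.
\end{lemma}

\begin{proof}
We may assume that every assembly is tested. In an assembly, consider the unit kept at the last CA; in the first assembly, choose either unit. Let $f$ be its unnormalized posterior given the earlier assemblies. After result $a$, its posterior is $D^af$, and that of the other unit is $T^af$. The next CA keeps one of the two. So the unnormalized posteriors of part 1 are exactly the vectors obtained from $\pi$ by nonempty products of these operators. Every product occurs, because the initial choice of unit can be made so that the product ends at part 1.

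Each $D^a$ is a nonnegative combination of the $\Pi_C$, and $\sum_C\Pi_C$ is the identity. So every posterior is a nonnegative combination of route vectors, which gives the upper bound. Conversely, let class $C$ have degree $p/q$. The function $y^p(1-y)^{q-p}$ has its unique maximum on $[0,1]$ at $p/q$. Hence scalar multiples of $(D^1)^{kp}(D^0)^{k(q-p)}$ converge to $\Pi_C$ as $k\to\infty$. Every route vector is therefore a limit of scalar multiples of posteriors.
\end{proof}

For use in Appendix D, we prove the next lemma with some slack. In a \emph{perturbed route}, whenever $t=1$ or $C_t=C_{t-2}$, each coordinate of $f_t$ may be multiplied by a factor in $[1/2,2]$ before the recursion continues.

\begin{lemma}\label{l:decoy}
If the PCP instance has no solution, then $f_n(g)\le\varepsilon|f_n|$ for every perturbed route.
\end{lemma}

\begin{proof}
Call $f_t$ \emph{spoiled} if $C_t$ has a decoy carrying mass at least $(1-\varepsilon)|f_t|$. If $C_0$ has a decoy, then $f_0$ is spoiled, since $12/\Lambda\le\varepsilon$.

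Suppose that $t\ge1$ and $C_t$ has a decoy $y$. By construction, $K^{a_t}(v,y)\ge1/3$ for $v\in C_{t-1}$, unless step $t$ is legal and $v$ is working. So if step $t$ is illegal or $f_{t-1}$ is spoiled, this bound holds on at least half of the mass of $f_{t-1}$. Allowing for the perturbation,
\[
f_t(y)\ge\tfrac12\cdot\Lambda\pi_0\cdot\tfrac13\cdot\tfrac12|f_{t-1}|,
\qquad |f_t|-f_t(y)\le2\cdot12\,\pi_0|f_{t-1}|.
\]
Since $288/\Lambda\le\varepsilon$, the vector $f_t$ is then spoiled.

We may assume that $C_n=\mathsf E$ and that $f_n$ is not spoiled. Then some class of the route has no decoy. Let $C_\tau$ be the last such class. All steps after $\tau$ are legal, so $C_\tau=\mathsf S$. No legal arc has a legal reverse, so only the first of these steps can be perturbed. After it, the decoy has mass zero, and the ratio of $g$ to $b$ is at most $4/\Lambda$. Each later passage from $\mathsf E$ back to $\mathsf E$ visits classes $\mathsf L_i$ that spell a nonempty sequence $w$. It keeps the decoy mass zero and multiplies the ratio by $G(w)/\bar G(w)\le1$. Thus $f_n(g)\le(4/\Lambda)f_n(b)\le\varepsilon|f_n|$.
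\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If there is no solution, the two lemmas give $\kappa_0\le\varepsilon$. If $w$ is a solution, take the legal route that starts with $\mathsf S\to\mathsf E$ and makes $k$ passages spelling $w$. Its final vector is supported on $\{g,b\}$, with ratio $\Lambda^{-1}(G(w)/\bar G(w))^k$. This tends to infinity, so $\kappa_0=1$ by Lemma~\ref{l:routes}.
\end{proof}

\subsection*{B. Proof of Theorem~\ref{t:cost}}

\begin{proof}
Given the earlier assemblies, the probability that $\mu$ passes is an average of degrees, so it lies in $[0.4,0.5]$. The result of $\mu'$ alone is a fair bit independent of $\mu$ and the types. Hence $\Pr(\omega=1\mid h)\in[0.4,0.6]$ until both VAs have been run on the current assembly.

Define the \emph{gain} of an assembly as $6\cdot\mathbf 1\{\text{both VAs are run and }\omega=1\}$ minus the number of VAs run on it. Given the past, running both VAs has expected gain 1, and running neither has gain 0. After one VA, running the other adds at least $6\cdot0.4-1>0$ in expectation. So the conditional expected gain is at most 1. Every assembly after the first costs one CA. Therefore the expected total gain, less the cost of the CAs, is at most 1. Equality holds if each VA is run once on every assembly.

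Suppose that $\Pr(x_1=g\mid h)\le0.1$ at every history of a strategy. Then $c(h)\le0.7$ unless both VAs have shown that $\omega=1$. All revenue is counted in the gains, so the value is at most 1. This applies to strategies without CAs, since $\pi(g)/0.4\le0.1$, and running both VAs once attains 1. If the PCP instance has no solution, it applies to all strategies: reveal $\mu$ and $\omega$ on every assembly and use Appendix~A. In that case $U^*=1$.

If there is a solution, the original system has a fully tested history $h$ with $\Pr(x_1=g\mid h)\ge0.9$. Run both VAs on each assembly, and follow the CAs of $h$. Stop when $\omega=1$, when $\mu$ departs from $h$, or when $h$ is complete. The gains and CA costs contribute exactly 1. With positive probability $h$ is completed with $\omega=0$ throughout, which earns further revenue. So $U^*>1$.
\end{proof}

\subsection*{C. Proof of Theorem~\ref{t:exp}}

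\begin{proof}
\emph{Membership.} A strategy of nonnegative value has expected length at most $B$. By Markov's inequality, cutting it off after $\lceil B/\varepsilon\rceil$ activities loses at most $\varepsilon B$. Depth-first backward induction to this horizon, with exact joint distributions, uses exponential space.

\emph{Parameters.} For hardness, use the system of Section~\ref{s:exp} with $B=\lceil78T/(\varepsilon\eta)\rceil$. Since $\delta^2B=O(\delta T2^\ell)$, we can choose $\delta=2^{-O(\sigma)}$ with $4\delta^2B+2\delta\le\varepsilon/2$. Then $B=2^{O(\sigma)}$, so $B2^{-\sigma^2}\le\varepsilon/2$ for large $\sigma$. The reduction takes polynomial time.

\emph{Inputs in the language.} Replace all three units until $\mathrm{start}$ passes. For $t=0,\dots,T$, replace $Y$ until $\mathrm{copy}_t$ passes, replace $X_{t+1}$ until $\mathrm{step}_{t,0}$ passes, and run $\mathrm{read}_{t,0}$. If $t<T$ and the honest prover answers 1, replace $X_{t+1}$ until $\mathrm{step}_{t,1}$ passes. This runs the protocol with fair coins. Since $T$ is even, the last read gives confidence 1 whenever the verifier accepts. The expected cost is at most $(16+5(T+1))/\eta\le\varepsilon B/3$. A sufficiently long finite truncation has value at least $(1-\varepsilon)B$.

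\emph{Inputs outside the language.} Histories longer than $B$ have negative payoff, and the others pay at most $Bc(h)$. So it suffices to show that any strategy with at most $B$ activities ends with $\theta=1$ with probability at most $\varepsilon$.

\emph{Step 1: an ideal process.} A unit is \emph{confirmed} once a VA requiring it to be coded has been reported as passed. In the ideal process, a copy, step or read is reported as failed whenever at least two of the units it involves are unconfirmed. Given an ideal history, any $k$ specified unconfirmed units are all coded with probability at most $(\delta/(1-\delta))^k\le(2\delta)^k$. Indeed, changing them from coded to junk leaves that history unchanged. Thus the real and ideal processes differ with probability at most $4\delta^2B$. The ideal process ends with $X_0$ coded but unconfirmed with probability at most $2\delta$. It remains to bound by $B2^{-\sigma^2}$ the probability that it ends with $X_0$ confirmed and accepting.

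\emph{Step 2: an invariant.} A \emph{run} begins when $\mathrm{start}$ confirms a new unit. The other two units are then stars. We claim that, whenever some installed unit is confirmed, there are a level $t$, a \emph{committed} type $u$ with tag $t$, and possibly a \emph{pending} successor $v$ of $u$, such that:
\begin{itemize}
\item some installed confirmed unit has type $u$;
\item a confirmed $X_t$ has type $u$, a confirmed $X_{t+1}$ has type $v$, and a confirmed $Y$ has type $u$ or $v$.
\end{itemize}
This holds at level 0 when a run begins. When the last confirmed unit of type $u$ is removed, either no confirmed unit remains, or $v$ becomes committed at level $t+1$. A passed copy only confirms another unit of type $u$ or $v$ in a permitted part.

A step or read with index $t'$ needs the tags $t',t',t'+1$ on the three units. One unit has tag $t$, so $t'\in\{t,t-1\}$. If $t'=t-1$, the two units with tag $t-1$ are unconfirmed, so failure is reported. Now let $t'=t$. If $X_{t+1}$ is confirmed, a pass can only confirm another unit of type $u$. Otherwise a pass requires that $X_t$ and $Y$ be confirmed with type $u$. No confirmed unit of the old pending type then remains, and $X_{t+1}$ supplies a new pending type. This proves the claim.

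\emph{Step 3: the planner is a prover.} The \emph{name} of a type in a run is the list of pairs $(a,r)$ that leads to it from the initial type. By Step 2, each result is determined by three things: the names of the confirmed units, the bit $\out$ of the committed configuration, and whether certain unconfirmed units are stars or have certain named types.

A unit that remains unconfirmed when a run begins is known to be a star. Consider any other unconfirmed unit, and let $u,v$ be the committed and pending types at its installation, if they exist. No new pending type is created while it remains installed and unconfirmed. So it is compared only with the initial type, with $u$, and with successors of $u$ and $v$. Among these, different names give different types, because a type records its tag and last pair $(a,r)$, and $c_0$ never recurs. Hence the comparisons can be sampled from names alone. The unit is a star with probability $1/2$ and matches each name with probability $\eta$, and these events are disjoint.

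This sampling rule is unchanged if the coin at one position is flipped in all names of a run, and no VA specifies the coin of a successor. We may therefore compute the configuration of a name from the coins $r_t\oplus\rho_t$, where the $\rho_t$ are independent fair bits for each run. This does not change the joint law of results and configurations. The bit $\rho_t$ for the transition from level $t$ affects nothing before level $t+1$ is committed. So each committed transition uses a fresh fair coin, which influences the results only through $\out$.

For any $k\le B$, a prover can now simulate the planner and the names, and simulate the first $k-1$ runs privately. In run $k$, it sends the bit $a$ to the real verifier at each commitment and obtains $\out$ from it. At the end it also commits the pending type, if there is one. By soundness, the process ends in run $k$ with a confirmed accepting $X_0$ with probability at most $2^{-\sigma^2}$. Summing over $k$ completes the proof.
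\end{proof}

\subsection*{D. Proof of Theorem~\ref{t:shelf}}

\begin{proof}
We start from $(V,\pi,K)$ of Section~\ref{s:main}.

\emph{Step 1: a zero-one matrix.} Let $L$ be four times a common denominator of $K$, and let $n_v$ be positive integers proportional to $\pi(v)$. Let $I$ be the disjoint union of the sets $I_v=\{v\}\times\{1,\dots,n_v\}\times\mathbb Z_L$. The elements of $I_v$ have type $v$. Define the $I\times I$ matrix
\[
A\big((v,k,y),(v',k',y')\big)=\mathbf 1\{(y-y')\bmod L<LK(v,v')\}.
\]
A \emph{line} is a row or a column. A line of type $v$ has exactly $N^a(v,v')=K^a(v,v')|I_{v'}|$ entries equal to $a$ in the crossing lines of type $v'$. This number is a multiple of 4. Consequently, on vectors constant on each $I_v$, the two-part system with uniform types in $I$ and test $A$ has the same operators $D^a,T^a$ as the original system. Shifting every $\mathbb Z_L$ coordinate by the same amount preserves $A$.

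\emph{Step 2: the system.} Put $r=s+1$, so that at most $r+1$ units are held at once. Let $\Gamma$ be the complete bipartite graph with $r$ vertices on each side, and fix a vertex $p_0$. Each part corresponds to one side. A unit has a uniform \emph{label} $e\in I\times I$ and an independent uniform \emph{position} $p$ on its side. It also has one bit for each edge at $p$. These bits are uniform subject to having sum $A(e)\mathbf 1\{p=p_0\}$ modulo 2.

Separate VAs reveal the positions of the installed units, whether their labels have the same row, and whether they have the same column. A last VA gives 0 if the labels differ. If they agree, it gives the \emph{edge sum}, which is the sum modulo 2 of the two bits on the edge joining the two positions. The target is that the label of part 1 has a row of type $g$.

\emph{Step 3: solvable instances.} Suppose that the planner holds a unit with label $e$. With positive probability, fresh draws and equality tests give it $r$ units of part 1 with label $e$, one at each position. It keeps these, and brings in $r$ such units of part 2, one at a time. The $r^2$ edge sums add up to $A(e)$. The likelihood of all these results depends on $e$ only through $A(e)$, so the procedure reveals exactly $A(e)$.

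The planner can also move to a label with the same row and a fresh uniform column, by passing one row test against a fresh unit. The same holds with rows and columns exchanged. It can thus reproduce every history of the system with test $A$. If the PCP instance is solvable, then $\kappa_s=1$.

From now on, suppose that there is no solution, and fix a history. Call a time \emph{full} if $r+1$ units with one common label are held. Let $e_1,\dots,e_{n-1}$ be the labels at the full times, and let $e_n$ be the final label of part 1. Reveal all positions. For all pairs of units held together, reveal the row and column equalities and, where defined, the edge sum. Also reveal each $A(e_k)$, and whether $e_k$ and $e_{k+1}$ agree in row and in column.

\emph{Step 4: the edge sums add no information.} Join two units if they have the same label and are held together at some time. The connected components, called \emph{clusters}, are determined by the revealed equalities. Given labels and positions, the edge sums of different clusters are independent, and their law in a cluster with label $e$ depends on $e$ only through $A(e)$. If the cluster has a full time, this value is already revealed. Otherwise at most $r$ of its units are ever held together. We show that the law is then the same for both values of $A(e)$.

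Process the units of the cluster in order of arrival. Maintain a walk in $\Gamma$ from $p_0$ to a vertex $q$ that is not occupied by a held unit of the cluster. Initially the walk is empty. Just before a unit arrives at position $p$, at most $r-1$ positions are occupied. If $p=q$, extend the walk to an unoccupied neighbor of $q$, which exists because $q$ has $r$ neighbors. Then flip the bits of the new unit on those edges that the walk has used an odd number of times.

The walk does not end at $p$, so the parity of this unit changes exactly when $p=p_0$. No edge at an occupied position is ever added to the walk. So two units held together make the same flip on their common edge. The flips are thus a bijection between the bit assignments for $A(e)=0$ and those for $A(e)=1$, and it preserves all revealed edge sums.

\emph{Step 5: the posterior of the labels.} By Step 4, the labels of all units are uniform subject to the revealed equalities and the values $A(e_k)$. A unit held at a full time has the label of that time. The other units fall into the intervals separated by the full times. Given $e_1,\dots,e_n$, the number of ways to label the units of one interval depends only on the adjacent $e_k$. It is invariant under all permutations of rows and of columns, so it is fixed by the revealed relations. Hence $(e_1,\dots,e_n)$ is uniform over the sequences of cells with the prescribed entries and the prescribed relations between consecutive cells. Delete consecutive repetitions.

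Let $e_j$ be the cell reached by the last move that changes both row and column, with $j=1$ if there is no such move. If $j>1$, let $W$ be the number of admissible prefixes $(e_1,\dots,e_{j-1})$. By shift invariance, at most $W/L$ of them end in any given line. So each choice of $e_j$ is compatible with between $W/2$ and $W$ prefixes.

\emph{Step 6: reduction to a perturbed route.} Every move after $e_j$ stays in a line. Group these moves into maximal stretches along lines $\lambda_1,\dots,\lambda_k$, and let $\lambda_0$ be the other line through $e_j$. If $\lambda_k$ is a column, append the row of $e_n$. If there are no moves, let $\lambda_0,\lambda_1$ be the column and row of $e_j$. In every case the last line is the row of $e_n$. The lines $\lambda_{t-1}$ and $\lambda_t$ cross at a cell of the sequence, whose entry $a_t$ is prescribed.

Reveal the class $C_t$ of each $\lambda_t$. Let $f_t(v)$ count the admissible sequences up to the crossing of $\lambda_{t-1}$ and $\lambda_t$ in which $\lambda_t$ has type $v$. We claim that, up to positive scalars, these are the vectors of a perturbed route. For $t=1$ this follows from Steps 1 and 5.

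Consider a stretch of $q\ge1$ moves along $\lambda_t$, and count its intermediate cells given its first and last cells. Consecutive cells must differ. The number $\Delta_a\ge4$ of entries $a$ in the line depends only on $C_t$. If the prescribed entries of the stretch are not all equal, the count is a fixed product of factors $\Delta_a$ and $\Delta_a-1$. If they all equal $a$, it is the number of walks of length $q$ between two given vertices of the complete graph on $\Delta_a$ vertices, namely
\[
\frac{(\Delta_a-1)^q-(-1)^q}{\Delta_a}+(-1)^q\,\mathbf 1\{\text{the end cells coincide}\}.
\]
In both cases the count is $\xi+\zeta\,\mathbf 1\{\text{the end cells coincide}\}$, where $\xi\ge1$ and $|\zeta|\le1$ are fixed by the revealed data.

Let $\lambda_t$ have type $v$, and sum over the last cells whose crossing line has type $v'$. The total is $\xi N^{a_{t+1}}(v,v')$, with a possible extra term $\zeta$. That term can occur only if $C_{t+1}=C_{t-1}$ and $N^{a_{t+1}}(v,v')\ge4$. Since $N^a(v,v')$ is proportional to $\pi(v')K^a(v,v')$, this is a step of a perturbed route. A final stretch along the last row contributes a factor that depends only on its class. The claim follows, and Lemma~\ref{l:decoy} gives $\kappa_s\le\varepsilon$.
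\end{proof}

\subsection*{E. Proof of Theorem~\ref{t:formula}}

\begin{proof}
Reveal all VA results on all assemblies. Their likelihood depends only on merged types, so we work with these. Given the installed tuple $x$ and the current results $\mathbf a$, the target is independent of the rest of the history.

Applying one symmetry to all units preserves both the prior and the likelihood. So the posterior of $x$ is uniform on each orbit. The same is true in the static BN given $\mathbf a$. Every confidence is therefore an average of the numbers $\Pr(\theta=1\mid x\in\mathcal O,\mathbf a)$. This proves the upper bound for every shelf size.

For the lower bound, draw one reference unit for each merged type $v$ of each part $i$, and name it $v$. Let $\gamma_i(v)$ be its unknown actual type. The shelf has room for these units and one more. Consider the following experiment, in which all VAs are run on each assembly. First assemble every tuple of reference units. Then, for each part, draw one fresh unit and assemble it $n$ times with every combination of reference units of the other parts.

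If $\gamma$ is a symmetry, the experiment has the same law as when $\gamma$ is the identity. We show the converse for large $n$. If the laws agree, the first stage gives $Q(\cdot\mid\gamma x)=Q(\cdot\mid x)$ for all $x$. Since twins are merged, each $\gamma_i$ is injective and hence a permutation. In the second stage, a fresh unit of type $\gamma_i(v)$ gives $n$ independent samples from a law $R_v$ that does not depend on $\gamma$. The laws $R_v$ are distinct. As $n\to\infty$, the probability that the empirical law is near $R_v$ tends to $\pi_i(\gamma_i(v))$. There are finitely many $\gamma$, so for large $n$ equality of the laws forces $\pi_i\circ\gamma_i=\pi_i$. Thus $\gamma$ is a symmetry.

Now repeat the experiment. The event that $\gamma$ is the identity has positive probability. On this event, by the law of large numbers, the posterior of $\gamma$ converges almost surely to the prior restricted to the symmetries. That distribution is uniform. Fix $\mathcal O$ and $\mathbf a$, install the reference units named by some $x\in\mathcal O$, and run all VAs. The result $\mathbf a$ has the same positive probability under every symmetry. Along these histories, the confidence converges to $\Pr(\theta=1\mid x\in\mathcal O,\mathbf a)$.

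Finally, twins, symmetries and these probabilities can all be computed by finite enumeration.
\end{proof}

\end{document}
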